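# One Bit of Monitoring Suffices for Learning Equilibrium in Resource Selection Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study players who repeatedly choose among resources with unknown, bounded, nondecreasing cost functions. Ashlagi, Monderer and Tennenholtz constructed a socially optimal learning $\epsilon$-equilibrium for the case in which each player sees her exact cost and everybody's action. We prove that it is enough for a player to see a noisy sample of her own cost and one bit, which tells her whether she was alone on her resource. A single profile of algorithms works for all $\epsilon$, and it reaches accuracy $\epsilon$ after polynomially many stages. The bit cannot be dropped. Without it, a learning $\epsilon$-equilibrium may fail to exist even if costs are noiseless and strictly increasing, and even if social optimality is not required.

## 1. Introduction

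A *resource selection game* has $n$ players, each of whom picks one of $K$ resources. If $l$ players pick resource $k$, each of them pays $c_k(l)$. These are the congestion games (Rosenthal 1973) whose actions are single resources. When the cost functions are unknown and the game is repeated, the players must learn, and a selfish player may try to influence what the others learn. A *learning equilibrium* (Brafman & Tennenholtz 2004) is a profile of learning algorithms from which no unilateral deviation pays, whichever game is the true one.

Ashlagi, Monderer and Tennenholtz (2007) proved that resource selection games have socially optimal learning $\epsilon$-equilibria if each player observes her exact cost and all actions. The observed actions tell the players that someone has deviated, who it was, and to which load each observed cost belongs. Tennenholtz and Zohar (2009) extended existence to symmetric congestion games, also under limited monitoring of the other players' actions. They showed that the result fails for asymmetric games and for deviations by coalitions.

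Boursier and Perchet (2020) constructed approximate equilibria with logarithmic regret for multi-player bandits. In our terms this is the noisy special case in which $n\le K$ and every shared resource has the maximal cost. Their positive results let a player who collides still see the reward she would have received alone. Scarsini and Tomala (2012) sustain efficient outcomes when players see only the costs of their own resources, in a game that is known. Work on learning congestion games from bandit feedback, such as (Cui et al. 2022), seeks an equilibrium of the stage game, rather than an equilibrium between the algorithms.

We remove the observation of actions altogether, for arbitrary nondecreasing cost functions.

- **One bit suffices (Theorem 1).** Suppose each player sees only a noisy sample of her cost and whether she was alone. Then one strategy profile is a socially optimal learning $\epsilon$-equilibrium for every $\epsilon>0$, with convergence time polynomial in $n$, $K$ and $1/\epsilon$. It needs no communication channel, no shared randomness, and no gap between different costs. A simpler variant covers the monitoring of Ashlagi, Monderer and Tennenholtz, so their theorem is included.
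- **Costs alone do not suffice (Theorem 2).** For all $n,K\ge2$ there is a class of two noiseless games that has no learning $\epsilon$-equilibrium for small $\epsilon$ if players see only their costs.

Thus two is the least number of values that a signal accompanying the cost must take. Our improvement concerns the information available to the players. We do not treat general symmetric congestion games, and our polynomial has a high degree, which we have not tried to reduce.

The construction borrows several ideas. From Ashlagi, Monderer and Tennenholtz come the rotation of an optimal profile, the "Learn Alone" experiments, and the use of zero for an unknown cost in a greedily computed punishment. Signalling by collisions appears in (Boursier & Perchet 2019). Boursier and Perchet (2020) echo messages to detect tampering, and punish an unidentified deviator with mixed actions. Our secret keys adapt the anonymous key exchange of Alpern and Schneider (1983).

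There are two main new ingredients. The first is a measurement procedure in which interference by the deviator reveals the cost that he is trying to hide. The second is a punishment inequality that holds although the punishing players disagree about the game and do not know some of its costs.

## 2. Background: learning equilibrium and monitoring

Let $N=\{1,\dots,n\}$ be the players and $R=\{1,\dots,K\}$ the resources, with $n,K\ge2$. After dividing by the known upper bound on costs, each $c_k:\{1,\dots,n\}\to[0,1]$ is nondecreasing. The *load* $\sigma_k(\mathbf z)$ is the number of players who select $k$ in the profile $\mathbf z\in R^N$. The optimal social cost of the game $G$ and its equal share are

$$S(G)=\min_{\mathbf z}\sum_{i\in N}c_{z_i}(\sigma_{z_i}(\mathbf z)),\qquad w=S(G)/n .$$

Costs may be noisy. At each stage the vector of realized costs is drawn afresh from a distribution that depends only on the current action profile. The cost of a player on resource $k$ with load $l$ has a distribution $\nu_{k,l}$ on $[0,1]$ with mean $c_k(l)$, which we call her *mean cost*. The costs of different players in one stage may be correlated. Let $\mathcal M$ be the class of all such games.

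A player knows $n$, $K$, her own index and the stage number. She remembers her actions and can randomize privately. We distinguish three kinds of feedback.

- Under *cost monitoring* she observes only her realized cost.
- Under *collision monitoring* she also observes whether the load on her resource exceeded one. In that case we say that she *collides*.
- Under *load monitoring* she observes her realized cost, the load on her resource, and possibly other information about completed stages. The model of Ashlagi, Monderer and Tennenholtz is of this kind.

Write $C^i(G,\mathbf f,t)$ for player $i$'s expected average cost in the first $t$ stages under the strategy profile $\mathbf f$.

**Definition 1** *A profile $\mathbf f$ is a learning $\epsilon$-equilibrium for a class of games, with convergence time $T$, if*
$$C^i(G,\mathbf f,t)\le C^i(G,(g_i,\mathbf f_{-i}),t)+\epsilon$$
*for all $t\ge T$, all games $G$ in the class, all players $i$ and all strategies $g_i$. It is socially optimal if also $\sum_iC^i(G,\mathbf f,t)\le S(G)+\epsilon$ for all such $t$ and $G$.*

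The deviation may depend on $G$, so the deviator in effect knows the game. We call him the *adversary* and denote him by $d$. The other players are *honest*.

We use the Azuma–Hoeffding inequality in the following form (Hoeffding 1963; Azuma 1967). If $X_1,\dots,X_J\in[0,H]$ are adapted to a filtration $(\mathcal F_s)$, then

$$\Pr\Big[\Big|\frac1J\sum_{s}\big(X_s-\mathbb E[X_s\mid\mathcal F_{s-1}]\big)\Big|>\delta\Big]\le2e^{-2J\delta^2/H^2}.\tag{1}$$

## 3. Resource Selection Games

This section collects the facts about the stage game that we need. A *table* is a vector $a\in[0,1]^n$. For $x\in[0,1]$ put

$$\beta_l(x)=\binom{n-1}{l-1}x^{l-1}(1-x)^{n-l},\qquad F(a,x)=\sum_{l=1}^n\beta_l(x)a(l).$$

This is the expected cost of a resource with table $a$ when each other player selects it independently with probability $x$. Coupling these choices gives $|F(a,x)-F(a,y)|\le n|x-y|$.

Let $F_k(x)=F(c_k,x)$. Define $F_k^-$ in the same way, with $c_k(n)$ replaced by $c_k(n-1)$. Both functions are nondecreasing, and

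$$F_k(x)=F_k^-(x)+x^{n-1}g_k,\qquad\text{where } g_k=c_k(n)-c_k(n-1)\in[0,1].\tag{2}$$

An adversary can hide $c_k(n)$ by staying away from $k$. The next lemma will make this harmless.

**Lemma 1** *For every probability vector $p$ on $R$ and every $k_0\in R$, there is a probability vector $\mu$, with $\mu_k\le p_k$ for $k\ne k_0$, such that*
$$w\le\mu_{k_0}F_{k_0}(p_{k_0})+\sum_{k\ne k_0}\mu_kF_k^-(p_k).$$

*Proof.* Let all players draw independently from $p$. If they all draw the same $k\ne k_0$, move one of them to $k_0$. The expected social cost is at least $nw$, and it equals

$$np_{k_0}F_{k_0}(p_{k_0})+\sum_{k\ne k_0}\Big[np_kF_k(p_k)+p_k^n\big((n-1)c_k(n-1)+c_{k_0}(1)-nc_k(n)\big)\Big].$$

By (2), the bracket equals $np_kF_k^-(p_k)+p_k^n(c_{k_0}(1)-c_k(n-1))$. Now $c_{k_0}(1)\le F_{k_0}(p_{k_0})$ and $c_k(n-1)\ge F_k^-(p_k)$. So we may take $\mu_k=p_k-p_k^n/n$ for $k\ne k_0$, and give the remaining mass to $k_0$. $\square$

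A player computes her punishing action from estimated tables by the following process.

#### FillProcess

*Input:* Tables $(a_k)_{k\in R}$ and a number $\eta>0$.

*Process:* Let $D=\lceil n/\eta\rceil$ and start with $p=0$. Repeat $D$ times: choose the lowest-indexed $k$ that minimizes $F(a_k,p_k)$, record this minimum, and add $1/D$ to $p_k$. Output the probability vector $p$ and the largest recorded value $v$.

We call the tables *$\eta$-sound with unknown set $U\subseteq R$* if, for all $k$ and $x$,

$$F_k^-(x)-\eta-(1-x)^{n-1}\mathbf 1[k\in U]\le F(a_k,x)\le F_k(x)+\eta .$$

**Observation 1** *For such tables the output satisfies*
$$v\le F_k(p_k)+\eta\quad\text{for all }k,\tag{3}$$
$$F_k^-(p_k)\le v+2\eta+(1-p_k)^{n-1}\mathbf 1[k\in U]\quad\text{if }p_k>0.\tag{4}$$

*Proof.* When $v$ was recorded, the current vector $p'\le p$ satisfied $v\le F(a_k,p'_k)\le F_k(p'_k)+\eta$ for every $k$. This gives (3). If $p_k>0$, the last step that chose $k$ shows that $F(a_k,p_k-1/D)\le v$. Hence $F(a_k,p_k)\le v+\eta$, which gives (4). $\square$

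The following inequality says that the adversary can pay noticeably less than $w$ only by letting somebody sample an unknown cost.

**Lemma 2** *Suppose each player $i\ne d$ has $\eta$-sound tables with unknown set $U_i$, obtains $(p^i,v_i)$ from the FillProcess, and draws her resource independently from $p^i$. Suppose $d$ selects $k_0$, and $\bigcup_iU_i$ contains at most one resource other than $k_0$. Let $\pi$ be the probability that some $i\ne d$ is alone on a resource in $U_i$. Then the expected cost $u$ of $d$ satisfies*
$$u\ge w-6\eta-2\pi .$$

*Proof.* Choose $k_1\ne k_0$ such that every $U_i\subseteq\{k_0,k_1\}$. Let $i\neq d$ minimize $p^i_{k_0}$, and write $p=p^i$. Since $c_{k_0}$ is nondecreasing, $u\ge F_{k_0}(p_{k_0})$. So $v_i\le u+\eta$ by (3), and (4) gives

$$F_k^-(p_k)\le u+3\eta\quad\text{if }p_k>0\text{ and }k\notin U_i.\tag{5}$$

If $k_1\notin U_i$ or $p_{k_1}=0$, Lemma 1 gives $w\le u+3\eta$. Assume therefore that $k_1\in U_i$ and $p_{k_1}>0$.

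Let $x=\max_{j\ne d}p^j_{k_1}$. Let $j$ attain this maximum, with $j=i$ if possible. We claim that

$$v_j\le u+4\eta+(1-x)^{n-1}.$$

This is clear if $j=i$. Otherwise $p^j_{k_1}>p_{k_1}$, so $p^j_k<p_k$ for some $k\ne k_1$. By the choice of $i$ we have $k\ne k_0$, and hence $k\notin U_i$. Also $p^j_k\le1-x$. By (3) and (2),
$$v_j\le F_k(p^j_k)+\eta\le F_k^-(p_k)+(1-x)^{n-1}+\eta ,$$
and the claim follows from (5).

Applying (4) to player $j$, we get
$$F^-_{k_1}(p_{k_1})\le F^-_{k_1}(x)\le u+6\eta+2(1-x)^{n-1}.$$
Together with (5) and Lemma 1, this gives $w\le u+6\eta+2p_{k_1}(1-x)^{n-1}$. Player $i$ is alone on $k_1$ with probability at least $p_{k_1}(1-x)^{n-2}$, so the last term is at most $2\pi$. $\square$

We next give conditions for soundness. Fix $0<\gamma\le1$. Call the entries $a(2),\dots,a(n)$ *adequate* for resource $k$ if, for all $x\in[0,1]$,

$$-4\gamma\le\sum_{l=2}^n\beta_l(x)\big(c_k(l)-a(l)\big)\le x^{n-1}g_k+4\gamma .$$

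The following is immediate from (2), $\beta_1(x)=(1-x)^{n-1}$ and $\beta_n(x)=x^{n-1}$.

**Observation 2**

*(i) If $n\ge3$, $|a(l)-c_k(l)|\le3\gamma$ for $2\le l\le n-1$, and $a(n)=a(n-1)$, then the entries are adequate.*

*(ii) If $n=2$ and $c_k(1)-\gamma\le a(2)\le c_k(2)+\gamma$, then $a(2)$ is adequate.*

*(iii) Suppose every table $a_k$ has adequate entries, $a_k(1)=0$ for $k\in U$, and $|a_k(1)-c_k(1)|\le\gamma$ for $k\notin U$. Then the tables are $5\gamma$-sound with unknown set $U$.*

If the adversary joins $h$ honest players on $k$ a fraction $q$ of the time, they measure $(1-q)c_k(h)+qc_k(h+1)$. The last lemma turns such measurements into adequate entries.

**Lemma 3** *Let $n\ge3$, $\alpha=\gamma^3/(8n)$ and $q\in[0,1]$. Let $a$ be a nondecreasing table such that $\Delta=c_k-a$ satisfies*
$$\Delta(n)\ge0,\qquad|q\Delta(2)|\le4\alpha,\qquad|(1-q)\Delta(h)+q\Delta(h+1)|\le4\alpha\quad(1\le h<n).$$
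*Then $a(2),\dots,a(n)$ are adequate for $k$.*

*Proof.* Let $\rho=q/(1-q)\in[0,\infty]$.

Suppose first that $\rho^{n-1}\ge\gamma$. Then $(1/\rho)^s\le1/\gamma$ for $0\le s<n$, and $1/q=1+1/\rho\le2/\gamma$. We have $|\Delta(2)|\le4\alpha/q$ and $|\Delta(h+1)|\le|\Delta(h)|/\rho+4\alpha/q$. Thus $|\Delta(l)|\le(8\alpha/\gamma)(n/\gamma)=\gamma$ for all $l\ge2$, which suffices.

Now suppose that $\rho^{n-1}<\gamma$. Then $\rho<1$ and $1-q>1/2$, so $|\Delta(h)+\rho\Delta(h+1)|\le8\alpha$. Downward induction gives
$$|\Delta(l)-(-\rho)^{n-l}\Delta(n)|\le8n\alpha\le\gamma .$$
In particular $\Delta(n-1)\le\gamma$. Since $a$ is nondecreasing, $\Delta(n)\le g_k+\Delta(n-1)\le g_k+\gamma$. By the binomial theorem, $\sum_{l\ge2}\beta_l(x)\Delta(l)$ is within $\gamma$ of
$$\Delta(n)\Big[\big(x-\rho(1-x)\big)^{n-1}-\big(-\rho(1-x)\big)^{n-1}\Big].$$
The first base lies in $[-\rho,x]$ and the second in $[-\rho,0]$. So the bracket lies in $[-2\gamma,\,x^{n-1}+2\gamma]$. As $0\le\Delta(n)\le\min\{1,g_k+\gamma\}$, the sum lies in $[-3\gamma,\,x^{n-1}g_k+4\gamma]$. $\square$

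## 4. A description of the LE-CM algorithm

We call the algorithm LE-CM, for learning equilibrium with collision monitoring. This section explains its design, Section 5 defines it, and Section 6 proves it correct. Play is divided into epochs of increasing accuracy. Each epoch consists of a preparation followed by periods of play.

#### On-path

Each player estimates $w$ in a way that the adversary cannot inflate by more than a small error. Player 1 announces a nearly optimal profile, and the players rotate through its roles. A player who pays noticeably more than her estimate raises an alarm, which spreads through collisions.

The social cost is never below $nw$. So while no honest player pays much more than $w$, the adversary cannot pay much less. This remains true if the announcement was corrupted.

#### Off-path

Alarmed players use the FillProcess. By Lemma 2 they need neither agree on their tables nor know whom they are punishing. They do need adequate entries, and the difficulty is that a player cannot tell whether a cost belongs to load $m$ or to load $m+1$.

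The preparation handles this in three steps, which are run whether or not anybody has deviated.

First, player $i$ samples resource $k$ with several groups of size $m$. Either she learns $c_k(m)$, or she identifies the adversary.

Second, for each possible adversary $e$, she tries to send a secret schedule to the players other than $e$. The signal is her presence on $k$, and it is read by comparing costs with a threshold $\theta$. A wrongly read signal shows on which side of $\theta$ the cost $c_k(m)$ lies. If every threshold fails, she has again learned $c_k(m)$.

Third, if some transmission succeeds, the honest players follow the schedule and put a random number of players on $k$. The adversary cannot predict this number. Whenever it is one, the collision bit shows whether he is present. Player $i$ thus estimates how often he is present at the other loads too, and Lemma 3 applies.

## 5. The LE-CM algorithm – full specification

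At the start of epoch $r=1,2,\dots$ the players discard all observations and alarms, and set

$$\gamma=\frac1r,\quad\alpha=\frac{\gamma^3}{8n},\quad\lambda=A\ln(nKr),\quad L=\Big\lceil\frac\lambda{\gamma^2}\Big\rceil,\quad M=\Big\lceil\frac{\lambda n^2}{\alpha^2}\Big\rceil .$$

Here $A\ge1$ is an absolute constant fixed in Claim 2. All loops and unspecified choices follow a fixed, commonly known order. Every random choice uses fresh private coins.

Fix a resource $b(k)\ne k$ for each $k$. In an experiment on $k$, every player who is not told to use $k$ selects $b(k)$. A *block* consists of $L$ stages with the same prescribed actions. The *reading* of a player who uses $k$ in a block is her average realized cost in it.

#### Cooperative Exploring

For each player $i$ and resource $k$, run the following blocks. They define a table $\ell^i_k$.

1. Only $i$ uses $k$. Let $\ell^i_k(1)$ be her reading if she never collides in the block, and $0$ otherwise.
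2. Everybody uses $k$. Let $\ell^i_k(n)$ be her reading.
3. For each $2\le m\le n-1$ and each ordered pair $(e,f)$ of distinct players other than $i$, a set of $m$ players that contains $i$ and $e$ but not $f$ uses $k$. Let $y(e,f)$ be her reading, and let $\ell^i_k(m)=\min_{e,f}y(e,f)$.

For given $i,k,m$, put
$$y^{\rm in}(e)=\max_fy(e,f),\qquad y^{\rm out}(e)=\min_fy(f,e).$$
Player $i$ *exposes* $e$ at $(k,m)$ if $y^{\rm out}(e)>y^{\rm in}(e)+2\gamma$.

Let $w_i$ be $1/n$ times the optimal social cost for the tables $\ell^i$. Player 1 computes a profile $\mathbf z^1$ that is optimal for $\ell^1$. She sends each $i\ne1$ the $nK$ bits $\mathbf 1[z^1_j=k]$, one per stage. In such a stage $i$ selects resource 1, player 1 joins her exactly when the bit is 1, and all remaining players select resource 2. Player $i$ reads a collision as 1. She lets $\mathbf z^i$ be the profile she receives, or $(1,\dots,1)$ if the string encodes no profile.

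#### Exploring with a hidden adversary

If $n\ge3$, run an *attempt* $(i,k,e,m,\theta)$ for all players $i\ne e$, all resources $k$, all $2\le m\le n-1$, and all $\theta\in\{0,\gamma,2\gamma,\dots,1\}$.

The *team* is $N\setminus\{e\}$, and its members other than $i$ are the *helpers*. For each helper $j$, fix $m-2$ other helpers as her *fillers*. An attempt has five steps.

1. *Schedule.* Player $i$ draws $h_1,\dots,h_M$ independently and uniformly from $\{1,\dots,n-1\}$. She sets $x^j_s=1$ if $j$ is among the first $h_s-1$ helpers, and $x^j_s=0$ otherwise.

2. *Keys.* For each helper $j$, run $4M$ trials. Trial $t$ has two blocks, labelled 0 and 1. Players $i$ and $j$ draw uniform bits $\xi^j_t$ and $\zeta^j_t$, respectively. The fillers use $k$ in both blocks, $i$ uses it in block $\xi^j_t$, and $j$ uses it in block $\zeta^j_t$. Player $i$ *marks* the trial if her reading is at most $\theta$.

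3. *Instructions.* Player $i$ sends $5M$ bits to each helper $j$. The first $4M$ say which trials with $j$ are marked. Bit $4M+s$ is $x^j_s\oplus\xi^j_{t(s)}$, where $t(s)$ is the $s$-th marked trial. It is 0 if there is no such trial.

   Each bit takes one block. Player $j$ and her fillers use $k$, and $i$ joins them exactly when the bit is 1. Player $j$ reads 1 if her reading exceeds $\theta$, and 0 otherwise. From the string she has read she determines $t(s)$, and decodes $x^j_s$ by adding $\zeta^j_{t(s)}\oplus1$ to bit $4M+s$ modulo 2. She decodes 0 if $t(s)$ does not exist.

4. *Probe.* There are $M$ single stages. In stage $s$, resource $k$ is used by $i$ and by the helpers who decoded $x^j_s=1$. Let $X_s$ be $i$'s cost and $\chi_s$ her collision indicator. For $1\le h<n$ she computes
$$\hat q=\min\Big\{1,\ \frac{n-1}M\sum_{s:h_s=1}\chi_s\Big\},\qquad Y_0=\frac{n-1}M\sum_{s:h_s=1}\chi_sX_s,\qquad Y_h=\frac{n-1}M\sum_{s:h_s=h}X_s .$$

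5. *Audit.* Each helper $j$ sends $i$ her bits $\zeta^j_t$ and the $5M$ bits she has read. Each bit takes two blocks, labelled 0 and 1. Player $i$ and the fillers use $k$ in both, and $j$ uses it in the block labelled by the bit. If $i$'s two readings differ by at most $2\gamma$, there is a *tie*. Otherwise she takes the label of the larger reading as the bit.

The readings that are compared with $\theta$ in Steps 2 and 3 are taken with $m-1$ or $m$ team members on $k$. Such a reading is a *false high* if it exceeds $\theta$ with $m-1$ members there. It is a *false low* if it is at most $\theta$ with $m$ members there. An attempt is *clean* if it has neither. From a correctly received audit and her own records, $i$ can list all false highs and false lows.

#### Forming the tables

Player $i$ defines $a^i_k(2),\dots,a^i_k(n)$ as follows. If $n=2$, she sets $a^i_k(2)=\ell^i_k(2)$. If $n\ge3$, she uses the first applicable rule.

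**(R1)** If she has exposed nobody on resource $k$, she sets $a^i_k(m)=\min_ey^{\rm in}(e)$ for $2\le m\le n-1$, using the readings at $(k,m)$. She sets $a^i_k(n)=a^i_k(n-1)$.

Otherwise let $e$ be the first player she exposed on $k$. The other two rules use only the attempts $(i,k,e,\cdot,\cdot)$.

**(R2)** If some attempt has no tie and is clean according to its audit, she takes the first such attempt. She minimizes $a(n)$ over nondecreasing tables $a$ subject to
$$|\hat qa(2)-Y_0|\le2\alpha,\qquad|(1-\hat q)a(h)+\hat qa(h+1)-Y_h|\le2\alpha\quad(1\le h<n).\tag{6}$$
She adopts entries $2,\dots,n$ of a minimizer, or zeros if (6) is infeasible.

**(R3)** Otherwise she treats each $2\le m\le n-1$ separately. If an attempt with this $m$ has a tie, $a^i_k(m)$ is one of the tied readings. If none has, $a^i_k(m)$ is the largest $\theta$ whose audit shows a false high, or $0$ if there is no such $\theta$. She sets $a^i_k(n)=a^i_k(n-1)$.

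The first entry is updated throughout the epoch. At any time, let $U_i$ be the set of resources on which $i$ has been alone fewer than $L$ times in this epoch. For $k\in U_i$ she sets $a^i_k(1)=0$. For $k\notin U_i$ she lets $a^i_k(1)$ be the average of the first $L$ costs she paid alone on $k$.

#### Learn Alone

If $K\ge3$, make a run of $8L$ stages for all players $i,i'$, possibly equal, and all resources $k\ne k'$. If $i\ne i'$, they select $k$ and $k'$, respectively. If $i=i'$, she chooses between $k$ and $k'$ by a fair coin in every stage. Everybody else selects a third resource. A stage is a *success* if $i$ is alone on $k$ or $i'$ is alone on $k'$.

This ends the preparation. There are $O(Kn^3r)$ attempts of $O(nML)$ stages each, with $M=O(\lambda n^4r^6)$ and $L=O(\lambda r^2)$. So the whole preparation has a fixed length of $O(\lambda^2K^2n^8r^9)$. For a suitable absolute integer constant $B$, this is at most
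$$P=BK^3n^9r^{10}.$$
The players pad the preparation to exactly $P$ stages by selecting resource 1.

#### Playing Optimal and Punishing

The epoch ends with $r$ *periods*. Each consists of $P$ *play stages* followed by a *call* of $n$ stages. Initially nobody is alarmed, and an alarm lasts until the end of the epoch.

- In play stage $s$, an unalarmed player $i$ selects $z^i_{i+s}$, with the index taken modulo $n$.
- In each play stage, an alarmed player draws her resource from the output of the FillProcess for her current tables, with $\eta=5\gamma$.
- After the play stages, player $i$ becomes alarmed if her average realized cost in them exceeds $w_i+4\gamma$.
- In stage $i$ of the call, player $i$ and all alarmed players select resource 1, and the others select resource 2. Player $i$ becomes alarmed if she collides.

The length of epoch $r$ is $T_r=P+r(P+n)$.

#### The variant for load monitoring

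Here the adversary might see individual actions, so the keys need not be secret. They are also unnecessary. For $n\ge3$, replace the attempts by one run of $8L$ stages for each $(i,k,e,m)$. Player $i$ and $m-2$ helpers use $k$, and one further helper uses it with probability $1/2$ in each stage.

In place of (R1)–(R3), let $a^i_k(m)$ be the average of the first $L$ costs that $i$ paid on $k$ at load $m$, or $0$ if there are fewer. Let $a^i_k(n)=a^i_k(n-1)$.

## 6. Analysis

**Theorem 1** *Let $n,K\ge2$. Under collision monitoring, the profile in which all players use LE-CM is a socially optimal learning $\epsilon$-equilibrium for $\mathcal M$, for every $\epsilon\in(0,1]$ simultaneously. Its convergence time is $O(K^3n^{21}\epsilon^{-12})$. This holds even against a deviator who also observes the loads of all resources. Under load monitoring, the variant above has the same properties.*

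*Proof.* Fix a game $G$ and an epoch $r$, and condition on everything that happened before the epoch. We consider two situations. In one, nobody deviates and all players are honest. In the other, a player $d$ uses an arbitrary strategy. By conditioning on his private coins, we may take that strategy to be deterministic.

Consider an attempt with $e=d$, and let $q$ be the fraction of its probe stages in which $d$ uses $k$. Call the attempt *accurate* if
$$|\hat q-q|\le\alpha,\qquad|Y_0-qc_k(2)|\le\alpha,\qquad|Y_h-(1-q)c_k(h)-qc_k(h+1)|\le\alpha\quad(1\le h<n).$$

**Claim 1:** An attempt with $e=d$ is clean but inaccurate with probability at most $2ne^{-M/2}+2(n+1)e^{-2\lambda}$.

*Proof.* Condition on the history before the attempt. Define an *ideal attempt* by replacing every test "the reading exceeds $\theta$" with the test "$m$ team members use $k$". The adversary keeps his strategy.

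Run the real and the ideal attempt with the same coins, and generate the costs in each stage from the action profile and the same fresh random variable. The two runs agree until the first false high or false low. So if the real attempt is clean, they agree through Step 4. It therefore suffices to bound the probability that the ideal attempt is inaccurate.

In the ideal attempt, a trial is marked exactly when $\xi^j_t\ne\zeta^j_t$. Let $W$ list the number of team members on $k$ in each block of Steps 2 and 3. We show that $W$ is independent of the schedule $(h_s)$.

Step 2 does not involve the schedule. A marked trial contributes $(m-1,m-1)$ to $W$ for both values of $\xi^j_t$. An unmarked trial contributes $(m,m-2)$ or $(m-2,m)$. Hence, given the schedule and the Step 2 part of $W$, the marks are determined, and the bits $\xi^j_t$ of the marked trials are independent and uniform. Every bit of Step 3 is either determined by the marks or masked by its own such uniform bit. So the law of $W$ does not depend on the schedule.

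Team members who are not on $k$ are on $b(k)$. Thus $W$ and the adversary's action determine all loads and the law of his cost in each stage. By induction over the stages, the law of his observations in Steps 2 and 3 depends on the team's coins only through $W$. The schedule is therefore independent of $W$ and these observations taken together.

Let $\Omega$ be the event that each helper has at least $M$ marked trials. It is determined by $W$, and by (1) it fails with probability at most $2ne^{-M/2}$. Condition on $\Omega$. Then every helper decodes correctly, and the team's actions in probe stage $s$ are determined by $h_s$, with exactly $h_s$ members on $k$.

Let $\mathcal F_{s-1}$ be generated by $W$, the adversary's observations before probe stage $s$, and $(h_{s'},\chi_{s'},X_{s'})$ for $s'<s$. The indicator $q_s$ that he uses $k$ in stage $s$ is $\mathcal F_{s-1}$-measurable, while $h_s$ is uniform given $\mathcal F_{s-1}$. Hence the variables
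$$(n-1)\mathbf 1[h_s=1]\chi_s,\qquad(n-1)\mathbf 1[h_s=1]\chi_sX_s,\qquad(n-1)\mathbf 1[h_s=h]X_s$$
have conditional means $q_s$, $q_sc_k(2)$ and $(1-q_s)c_k(h)+q_sc_k(h+1)$, respectively. They lie in $[0,n-1]$. By (1), each of the $n+1$ averages misses its target by more than $\alpha$ with probability at most $2e^{-2\lambda}$. Truncating $\hat q$ at 1 does not increase its error. $\square$

Call the epoch *good* if the following conditions hold. When nobody deviates, we require only (G1).

- **(G1)** Every reading of an honest player, and her average cost over the play stages of each period, is within $\gamma$ of the average of her mean costs over the same stages.
- **(G2)** Whenever an honest player pays at least $L$ costs on a resource $k$ at a load $l$, the average of the first $L$ is within $\gamma$ of $c_k(l)$.
- **(G3)** Every Learn Alone run with honest $i,i'$ has at least $2L$ successes.
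- **(G4)** Every clean attempt with $e=d$ is accurate. In the load monitoring variant, we require instead that every run $(i,k,d,m)$ has load $m$ on $k$ at least $L$ times.

**Claim 2:** For a sufficiently large absolute constant $A$, the epoch is good with probability at least $1-\gamma$.

*Proof.* By (1) and $P\ge L$, each condition in (G1) fails with probability at most $2e^{-2\lambda}$. The same bound holds for (G2). Indeed, whether a stage counts is decided before its cost is drawn, so the counted costs extend to an independent sequence with law $\nu_{k,l}$.

In (G3) the adversary occupies at most one of $k,k'$, so each stage is a success with conditional probability at least $1/2$. In a run $(i,k,d,m)$, the load is $m$ with conditional probability $1/2$, whatever he selects. By (1), each such run fails with probability at most $2e^{-L}$. Claim 1 covers the attempts.

The number of conditions is bounded by a fixed polynomial in $n,K,r,\lambda$, and each fails with probability $O(ne^{-\lambda/2})$. Since $\lambda=A\ln(nKr)$ and $nKr\ge4$, the union bound is at most $1/r$ for large $A$. $\square$

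**Claim 3:** In a good epoch with adversary $d$, the following hold at all times after the preparation. Each honest player $i$ has $5\gamma$-sound tables with unknown set $U_i$. If $K\ge3$, then $|\bigcup_{i\ne d}U_i|\le1$.

*Proof.* By (G3), for honest $i,i'$ and $k\ne k'$ we cannot have both $k\in U_i$ and $k'\in U_{i'}$. This proves the second statement.

For the first, by (G2) and Observation 2(iii), it suffices to show that $a^i_k(2),\dots,a^i_k(n)$ are adequate. For $n=2$ this follows from (G1) and Observation 2(ii). In the load monitoring variant it follows from (G2), (G4) and Observation 2(i). So let $n\ge3$, with collision monitoring.

By (G1) and monotonicity, any reading $y$ of an honest player on $k$ satisfies
$$\begin{aligned}y&\le c_k(m)+\gamma&&\text{if }m-1\text{ honest players use }k,\\ y&\ge c_k(m)-\gamma&&\text{if }m\text{ honest players use }k.\end{aligned}\tag{7}$$
Consequently $y^{\rm in}(d)\le c_k(m)+\gamma$ and $y^{\rm out}(d)\ge c_k(m)-\gamma$. For $e\ne d$,
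$$y^{\rm out}(e)\le y(d,e)\le c_k(m)+\gamma,\qquad y^{\rm in}(e)\ge y(e,d)\ge c_k(m)-\gamma .$$
So only $d$ can be exposed.

*Rule (R1).* Since $d$ is not exposed, $y^{\rm in}(d)\ge y^{\rm out}(d)-2\gamma\ge c_k(m)-3\gamma$. With the bounds above, $\min_ey^{\rm in}(e)$ is within $3\gamma$ of $c_k(m)$. Observation 2(i) applies.

In the other two rules $e=d$, so the whole team is honest. For each audit bit, (7) shows that the reading in the correct block is at least $c_k(m)-\gamma$, and the other reading is at most $c_k(m)+\gamma$. Hence a bit without a tie is received correctly. In a tie, both readings are within $3\gamma$ of $c_k(m)$.

*Rule (R2).* The chosen attempt has no tie, so it really is clean. By (G4) it is accurate, and therefore $c_k$ satisfies (6). For a minimizer $a$, the difference $\Delta=c_k-a$ has $\Delta(n)\ge0$. Subtracting the constraints for $a$ and for $c_k$ gives the other hypotheses of Lemma 3, with $\hat q$ in place of $q$. So the entries are adequate.

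*Rule (R3).* Fix $m$. If there is a tie, then $a^i_k(m)$ is within $3\gamma$ of $c_k(m)$. Otherwise all audits for this $m$ are correct. As (R2) did not apply, every threshold has a false high or a false low.

Write $\theta^*=a^i_k(m)$. Either $\theta^*=0$ or there is a false high at $\theta^*$, so (7) gives $c_k(m)\ge\theta^*-\gamma$. If $\theta^*<1$, there is a false low at $\theta^*+\gamma$, so (7) gives $c_k(m)\le\theta^*+2\gamma$. This bound is trivial if $\theta^*=1$. Again Observation 2(i) applies. $\square$

In the next two claims we count mean costs, which have the same expectation as realized costs. Note that $P\le\gamma T_r$, and that at most $2P$ stages of the epoch are not play stages.

**Claim 4:** If nobody deviates, each player's expected total cost in the epoch is at most $(w+5\gamma)T_r$.

*Proof.* In a good epoch, every entry of every $\ell^i_k$ is within $\gamma$ of the true cost. Hence $|w_i-w|\le\gamma$, and $\mathbf z^1$ has social cost at most $n(w+2\gamma)$. Everybody receives $\mathbf z^1$ correctly.

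Consider a period that starts with no alarm. Since $n$ divides $P$, each player's mean costs in its play stages average at most $w+2\gamma$. Her realized average is at most $w+3\gamma\le w_i+4\gamma$. So no alarm arises, either then or in the call, and by induction this holds in all periods.

The remaining stages contribute at most $2\gamma T_r$. Epochs that are not good contribute at most $\gamma T_r$ in expectation. $\square$

**Claim 5:** The adversary's expected total cost in the epoch is at least $(w-21n\gamma)T_r$.

*Proof.* Let $\Gamma_t\le1$ be $w$ minus his mean cost in stage $t$. Let $I_t$ be the indicator that $t$ is a play stage at whose start all honest players are alarmed and the conclusions of Claim 3 hold. This indicator is determined by the past.

When $I_t=1$, Lemma 2 applies conditionally on the past, with $\eta=5\gamma$. For $K=2$ its condition on the unknown sets is automatic. A player $i$ can be alone on a given resource at most $L$ times while it belongs to $U_i$. Also $nKL\le P$, since the preparation has a block for each pair $(i,k)$. Therefore
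$$\mathbb E\sum_tI_t\Gamma_t\le30\gamma T_r+2nKL\le32\gamma T_r.\tag{8}$$

We now bound $\sum_t(1-I_t)\Gamma_t$ in a good epoch. For every honest $i$ and all $k,m$, we have $\ell^i_k(m)\le c_k(m)+\gamma$. For $m=1$ and $m=n$ this follows directly from (G1). For the other $m$, one of the sampled groups contains $d$, and the load in that block is at most $m$. Thus $w_i\le w+\gamma$.

Call a period *calm* if no honest player is alarmed when its call begins. In the play stages of a calm period, each honest player's realized costs average at most $w+5\gamma$. So her mean costs average at most $w+6\gamma$. The mean costs of all $n$ players sum to at least $nw$ in every stage. Hence $\Gamma_t$ averages at most $6(n-1)\gamma$ over these play stages.

In the call of the first period that is not calm, some alarmed honest player stays on resource 1 throughout. The adversary cannot remove a collision, so all honest players become alarmed. By Claim 3, $I_t=1$ in every later play stage of the epoch.

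The play stages of that one period, together with all stages that are not play stages, number at most $3P$. Adding $\gamma T_r$ for epochs that are not good, we obtain
$$\mathbb E\sum_t(1-I_t)\Gamma_t\le\big(6(n-1)+4\big)\gamma T_r .$$
With (8), the total is at most $(6n+30)\gamma T_r\le21n\gamma T_r$. $\square$

It remains to add up the epochs. Put $Q=BK^3n^9$, so that $Qr^{11}\le T_r\le3Qr^{11}$. Suppose exactly $s\ge1$ epochs are complete after $t$ stages. Then
$$Qs^{12}/12\le t\le3Q(s+1)^{12},\qquad\sum_{r\le s}T_r/r\le3Qs^{11},\qquad T_{s+1}\le3Q(2s)^{11}.$$
Claims 4 and 5 hold after every history of earlier epochs. Bounding the unfinished epoch trivially, we get, for every player $i$ and every strategy $g_i$,
$$C^i(G,\mathbf f,t)\le w+O(1/s),\qquad C^i(G,(g_i,\mathbf f_{-i}),t)\ge w-O(n/s),$$
with absolute constants. Both requirements of Definition 1 hold once $s$ exceeds a constant times $n/\epsilon$. This is the case for all $t\ge T$, where $T=O(Q(n/\epsilon)^{12})=O(K^3n^{21}\epsilon^{-12})$. $\square$

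In particular, the profile is an exact equilibrium for limiting expected average costs, and each player's limiting cost is $S(G)/n$.

## 7. The bit is necessary

Boursier and Perchet (2020, Theorem 3) proved an impossibility result for bandits without collision information, using a deviator who stays on one arm. Their argument assumes that the number of players is unknown and that the outcome must be efficient. We use the same kind of deviation, but need neither assumption.

**Theorem 2** *For all $n,K\ge2$ there is a class of two noiseless games in $\mathcal M$, with positive and strictly increasing cost functions, that has no learning $\epsilon$-equilibrium under cost monitoring for $\epsilon=1/(3(n+1)^2)$.*

*Proof.* Define base costs $\psi_k(l)$ as follows.

| | $\psi_1(l)$ | $\psi_2(l)$ | $\psi_k(l)$ for $k\ge3$ |
|---|---|---|---|
| $G_1$ | $\mathbf 1[l=n]$ | $n$ | $n$ |
| $G_2$ | $\mathbf 1[l\ge n-1]$ | $n\cdot\mathbf 1[l\ge2]$ | $n$ |

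Let $\delta=1/(7(n+1)^2)$. For $\tau\in\{1,2\}$, the costs in $G_\tau$ are
$$c_k(l)=\frac{\psi_k(l)+\delta\,(l+1-\mathbf 1[k=\tau])}{n+1}.$$
They are strictly increasing and lie in $(0,1]$. In the rest of the proof we multiply all costs by $n+1$.

Every profile in $G_1$ has social cost at least $n$: either everybody uses resource 1, or somebody has base cost $n$. Every profile in $G_2$ has social cost at least $n-1$: either at least $n-1$ players use resource 1, or two players are elsewhere and one of them has base cost $n$.

Suppose that in $G_\tau$ player $i$ always selects resource $\tau$. Consider a resource used by $h\ge1$ of the other players. In both games each of them pays $\mathbf 1[h=n-1]+\delta(h+1)$ if it is resource 1, and $n+\delta(h+1)$ otherwise. So the other players' actions have the same law in the two games.

Assume that a learning $\epsilon$-equilibrium exists, and fix $t$ beyond its convergence time. Let $\phi_i$ be the expected fraction of the first $t$ stages in which all other players use resource 1 when $i$ deviates in this way. Her expected average cost is at most $\phi_i+(n+1)\delta$ in $G_1$, and at most $n(1-\phi_i)+(n+1)\delta$ in $G_2$.

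Put $\epsilon'=(n+1)(\epsilon+\delta)=10/(21(n+1))$. Summing the equilibrium conditions over the players in each game gives
$$n\le\sum_i\phi_i+n\epsilon',\qquad n-1\le n\sum_i(1-\phi_i)+n\epsilon' .$$
The first inequality says that $\sum_i(1-\phi_i)\le n\epsilon'$. The second then gives $n-1\le n(n+1)\epsilon'=10n/21$, which is false for $n\ge2$. $\square$

The proof still works if the users of resources $3,\dots,K$ observe their loads. So losing the bit on just two resources can destroy equilibrium. We leave open the case in which exactly one resource lacks it.

## References

Alpern, B., and Schneider, F. B. 1983. Key exchange using "keyless cryptography". *Information Processing Letters* 16:79–81.

Ashlagi, I.; Monderer, D.; and Tennenholtz, M. 2007. Learning equilibrium in resource selection games. In *Proc. 22nd AAAI*.

Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19:357–367.

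Boursier, E., and Perchet, V. 2019. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *Proc. NeurIPS*.

Boursier, E., and Perchet, V. 2020. Selfish robustness and equilibria in multi-player bandits. In *Proc. COLT*. arXiv:2002.01197.

Brafman, R., and Tennenholtz, M. 2004. Efficient learning equilibrium. *Artificial Intelligence* 159:27–47.

Cui, Q.; Xiong, Z.; Fazel, M.; and Du, S. S. 2022. Learning in congestion games with bandit feedback. arXiv:2206.01880.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Rosenthal, R. 1973. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2:65–67.

Scarsini, M., and Tomala, T. 2012. Repeated congestion games with bounded rationality. *International Journal of Game Theory* 41:651–669.

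Tennenholtz, M., and Zohar, A. 2009. Learning equilibria in repeated congestion games. In *Proc. 8th AAMAS*.
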